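\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\rvv}[1]{\bm{\mathsf{#1}}}
\newcommand{\rx}{\mathsf{x}}
\newcommand{\ry}{\mathsf{y}}
\newcommand{\rj}{\mathsf{j}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\PFA}{P_{\mathrm{FA}}}
\newcommand{\PMD}{P_{\mathrm{MD}}}
\newcommand{\eFA}{\epsilon_{\mathrm{FA}}}
\newcommand{\eMD}{\epsilon_{\mathrm{MD}}}
\newcommand{\brho}{\bar{\rho}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Spectral Extremum Compression and Optimal Error Exponents for Detecting a Time-Delayed Gaussian Signal in Noise of Unknown Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
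\maketitle

\begin{abstract}
One sensor uses $k$ bits to describe $N$ Nyquist samples taken over $T$ seconds. A second sensor must decide whether its own observation contains a delayed copy of the same source. The source and the noises are Gaussian and flat over a bandwidth $B$, the noise levels are unknown, and the delay is an unknown real number in $[-\delta_m,\delta_m]$. Weiss recently analyzed the scheme that sends the index of the largest sample, obtained a false alarm bound that grows with $\delta_mB$, and left the converse open. We show that sending the index of the largest tapered Fourier coefficient replaces $\delta_mB$ by $\delta_m/T$, and we prove a nonasymptotic converse for all one-way schemes in terms of the same ratio. If $N/k\to\infty$, the false alarm level is $2^{-Ek+o(k)}\le1/4$, and $1+\delta_m/T=2^{\lambda k+o(k)}$, then the optimal mis-detection exponent is $(\rho-\sqrt{E+\lambda})_+^2/(1-\rho^2)$, where $\rho$ is the correlation of the aligned observations. In particular, for $N=2^k$, $\delta_m$ proportional to $T$ and a fixed false alarm level, the spectral index attains the exponent $\rho^2/(1-\rho^2)$, while no detector based on the index of the largest sample is asymptotically better than guessing. We also determine the least number of bits up to a logarithmic additive term, provided that $N$ is at least cubic in that number and the mis-detection level is at least a fixed power of the false alarm level.
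\end{abstract}

\section{Introduction}\label{sec:intro}
A sensor that does not know its noise level cannot recognize a noise-like source from the power it receives. Two sensors can, because the source makes their observations dependent. To see this dependence they must communicate, and they must allow for the unknown difference between the two propagation times. This paper determines how much the timing uncertainty adds to the communication that is needed.

Hypothesis testing under a communication constraint goes back to Ahlswede and Csisz\'ar~\cite{AC} and Han~\cite{Han}. For \emph{aligned} Gaussian samples, Hadar and Shayevitz~\cite{HS} proposed sending the index of the largest sample, and testing exponents were studied in~\cite{HLPS,KW}. Sahasranand and Tyagi~\cite{ST} gave a random-codebook test of independence for any pair of error levels, with converses that are tight to first order when one level is held fixed. Unknown timing has been treated in channel coding~\cite{TCW} and in Slepian--Wolf coding~\cite{MU,Merhav}.

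The closest work to ours is that of Weiss~\cite{Weiss}, which builds on extremum encoding for delay estimation~\cite{WKW} and on a discrete-time study by Weiss and Lancho~\cite{WL}. In the maximum-index-based detector (MID) of~\cite{Weiss}, the encoder reports the position of the largest of $N=2^k$ samples. The decoder searches its own waveform within $\pm\delta_m$ of that position for a value above a threshold $\gamma$. The main results of~\cite{Weiss} are an integral upper bound on the mis-detection (MD) probability and the false alarm (FA) bound
\begin{equation}\label{eq:weiss}
Q\Big(\frac{\gamma}{\sigma_2}\Big)+\frac{\delta_mB}{\sqrt3}\exp\Big(-\frac{\gamma^2}{2\sigma_2^2}\Big),
\end{equation}
where $B$ is the bandwidth and $\sigma_2^2$ is the noise variance at the decoder. A converse is posed there as an open problem.

The factor $\delta_mB$ in \eqref{eq:weiss} counts resolvable delays. We show that the quantity that matters is $\delta_m/T$, where $T=N/B$ is the observation time. This is $N$ times smaller. For the Gaussian model of~\cite{Weiss}, in which the noise levels are unknown, our contributions are the following.
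\begin{enumerate}
\item We give a spectral extremum scheme, with nonasymptotic FA and MD bounds in which the delay spread enters only through $\delta_m/T$ (Propositions~\ref{prop:fa} and~\ref{prop:md}).
\item We prove a nonasymptotic converse for every one-way scheme that encodes the $N$ samples (Proposition~\ref{prop:conv}). The bounds determine the least number of bits up to an explicit remainder (Theorem~\ref{thm:main}), and the whole FA--MD exponent tradeoff whenever $N/k\to\infty$ (Corollary~\ref{cor:exp}). In particular, $N$ need not be exponential in $k$.
\item We bound the exponent of the MID encoder under \emph{every} decoder (Proposition~\ref{prop:mid}). It is strictly suboptimal whenever $\delta_mB$ grows exponentially in $k$ and the optimal exponent is positive.
\end{enumerate}

Several ingredients are borrowed. The insensitivity of Fourier magnitudes to shifts is classical. Fourier coefficients serve as summaries for delay estimation in~\cite{FC,OEYS}, and one of the simulated benchmarks in~\cite{Weiss} divides its bits between the index and the value of such a coefficient. Our variant for short windows applies the random-codebook idea of~\cite{ST} inside a narrow band. The converse combines Borell's inequality~\cite{Borell,MN} with a truncated second-moment argument. Isoperimetry was used for a related compression problem in~\cite{ICW}, and truncated second moments are a standard tool for detection lower bounds (e.g.,~\cite{KN}).

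Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:scheme} describes the scheme. Section~\ref{sec:analysis} states the results and then proves them, with two calculations deferred to the appendices. Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notations}
Random quantities are set in sans-serif font and vectors in bold. We write $Q$ for the standard normal tail function, $\Phi=1-Q$, $(x)_+=\max\{x,0\}$ and $\imath=\sqrt{-1}$. We use the standard estimates
\begin{align}
\frac{e^{-x^2/2}}{\sqrt{2\pi}(1+x)}\le Q(x)&\le e^{-x^2/2}, && x\ge0,\label{eq:tail}\\
Q(x+t)&\le e^{-t/4}Q(x), && x\ge-1,\ t\ge0.\label{eq:hazard}
\end{align}
The second holds because the normal hazard rate is increasing and exceeds $1/4$ at $-1$. If $\rvv{g}$ is standard normal in $\mathbb{R}^n$ and $0<\zeta<1$, the Chernoff bound gives
\begin{equation}\label{eq:chi}
\Pb\big(\|\rvv{g}\|\le(1-\zeta)\sqrt n\big)\le e^{-n\zeta^2/2},\qquad
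\Pb\big(\|\rvv{g}\|\ge(1+\zeta)\sqrt n\big)\le e^{-n\zeta^2/2}.
\end{equation}

\section{Problem Formulation}\label{sec:problem}
Call a process \emph{standard} if it is real, zero-mean, stationary and Gaussian, with power spectral density $1/B$ on $|f|<B/2$ and zero elsewhere. Put $T_{\mathrm s}=1/B$. The samples of a standard process on any grid $\tau+T_{\mathrm s}\mathbb{Z}$ are i.i.d.\ standard normal, and they determine its path almost surely.

Let $\rv{s}/\sigma_{\rv s}$, $\rv{z}_1/\sigma_1$ and $\rv{z}_2/\sigma_2$ be independent standard processes, with $\sigma_{\rv s},\sigma_1,\sigma_2>0$. Following~\cite{Weiss}, the hypotheses are
\begin{align}
\Hy_0:&\quad \rx(t)=\rv{z}_1(t), && \ry(t)=\rv{z}_2(t),\\
\Hy_1:&\quad \rx(t)=\rv{s}(t)+\rv{z}_1(t), && \ry(t)=\rv{s}(t-\delta)+\rv{z}_2(t),
\end{align}
where the noise levels and the delay $\delta\in\Delta\triangleq[-\delta_m,\delta_m]$ are deterministic and unknown. Define
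\begin{equation}
\sigma_{\rx}^2\triangleq\sigma_{\rv s}^2+\sigma_1^2,\qquad
\sigma_{\ry}^2\triangleq\sigma_{\rv s}^2+\sigma_2^2,\qquad
\rho\triangleq\frac{\sigma_{\rv s}^2}{\sigma_{\rx}\sigma_{\ry}}\in(0,1),\qquad
\brho\triangleq\sqrt{1-\rho^2}.
\end{equation}
Comparing covariances shows that, under $\Hy_1$,
\begin{equation}\label{eq:rep}
\ry(t)/\sigma_{\ry}=\rho\,\rx(t-\delta)/\sigma_{\rx}+\brho\,\rv{z}(t)
\end{equation}
for a standard process $\rv z$ independent of $\rx$.

A \emph{$k$-bit scheme} has two parts. The encoder maps the samples $\rx[n]\triangleq\rx(nT_{\mathrm s})$, $0\le n<N$, to one of $2^k$ messages. The decoder chooses a hypothesis from the message and the waveform $\ry$ on $[-\delta_m,T+\delta_m]$, where $T=NT_{\mathrm s}$. Private and shared randomness are allowed. Encoders that use the exact waveform of $\rx$ are treated in Remark~\ref{rem:wave}.

We write $\PFA$ for the supremum of the FA probability over the noise levels. We write $\PMD$ for the supremum of the MD probability over $\delta\in\Delta$, at given $(\sigma_{\rv s},\sigma_1,\sigma_2)$. Let $\PMD^*$ be the infimum of $\PMD$ over $k$-bit schemes with $\PFA\le\eFA$. Let $k^*$ be the least $k$ for which some scheme has $\PFA\le\eFA$ and $\PMD\le\eMD$. The delay spread can be counted in samples or in observation windows:
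\begin{equation}
D\triangleq1+\lfloor2\delta_mB\rfloor,\qquad W\triangleq1+\lfloor2\delta_m/T\rfloor=\lceil D/N\rceil .
\end{equation}

It is essential that the noise levels are unknown. If $\sigma_2$ were known, the decoder could threshold its own empirical power. By \eqref{eq:chi}, both errors would then be exponentially small in $N$ with no message at all. Our lower bounds use the FA constraint at only one point, the \emph{matched null}, where the two noise variances equal $\sigma_{\rx}^2$ and $\sigma_{\ry}^2$. The results therefore also hold for testing independence with known marginals that are the same under both hypotheses.

\section{Proposed Joint Compression-Detection Scheme}\label{sec:scheme}
Fix a positive integer $d\le N/8$. For $0\le i<d$, let $f_i\triangleq(2i+1)/N<1/4$ and
\begin{equation}
\varphi_i[n]\triangleq\frac{2}{\sqrt N}\sin\Big(\frac{\pi n}{N}\Big)e^{-2\pi\imath f_in},\qquad 0\le n<N.
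\end{equation}
The sum $\sum_n\sin^2(\pi n/N)e^{-2\pi\imath mn/N}$ equals $N/2$ for $m=0$, and it vanishes for integers $m\not\equiv0,\pm1\pmod N$. Taking $m=2(i-l)$ and $m=2(i+l+1)$ gives
\begin{equation}\label{eq:orth}
\sum_n\varphi_i[n]\overline{\varphi_l[n]}=2\cdot\mathbf{1}_{\{i=l\}},\qquad \sum_n\varphi_i[n]\varphi_l[n]=0 .
\end{equation}
Equivalently, the real and imaginary parts of the $\varphi_i$ are $2d$ orthonormal vectors in $\mathbb{R}^N$.

A \emph{codebook} is a list of $M$ unit vectors $\bm u_0,\dots,\bm u_{M-1}\in\mathbb{C}^d$. It has \emph{width} $w\le d$ if each vector is supported on $w$ consecutive coordinates. Its templates are $c_j\triangleq\sum_iu_j[i]\varphi_i$.

\smallskip\noindent\textbf{Spectral Extremum Encoding:} The encoder uses $\lceil\log_2M\rceil$ bits to send
\begin{equation}
\rj\triangleq\arg\max_{0\le j<M}|\rv X_j|,\qquad \rv X_j\triangleq\sum_{n=0}^{N-1}c_j[n]\rx[n].
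\end{equation}

\noindent\textbf{Envelope Detection:} The decoder computes
\begin{equation}
\rv t\triangleq\sup_{\tau\in\Delta}|\rv Y_{\rj}(\tau)|,\qquad
\rv Y_j(\tau)\triangleq\sum_{n=0}^{N-1}c_j[n]\ry(nT_{\mathrm s}+\tau),\qquad
\widehat\sigma^2\triangleq\frac1N\sum_{n=0}^{N-1}\ry^2(nT_{\mathrm s}),
\end{equation}
and declares $\Hy_1$ if
\begin{equation}\label{eq:test}
\rv t>\gamma_0\widehat\sigma .
\end{equation}
The FA probability of this test does not depend on the noise levels.

The main case is $M=d$ with the standard basis as the codebook, so that $w=1$. We call it the \emph{spectral-index detector} (SID). Its encoder computes one fast Fourier transform and reports the strongest of $M$ bins. General codebooks are needed only when $N$ is much smaller than $2^k$.

\subsection{An Interpretation via the Number of Independent Looks}
White Gaussian samples have the same law in every orthonormal basis. The largest spectral coefficient and the largest time sample therefore both have size about $\sqrt{2k\ln2}$ standard deviations. The difference lies in the decoder's search. A time sample decorrelates after a shift of $1/B$, so noise has about $D$ chances to cross the MID threshold. The envelope $|\rv Y_j(\tau)|$ varies on the time scale $T$, so noise has only about $W$ chances to cross the SID threshold. Delays that differ by $T$ involve disjoint blocks of samples of $\ry$, and the converse shows that no encoder avoids paying for these $W$ chances.

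\section{Performance Analysis}\label{sec:analysis}
The first two propositions are stated for a deterministic threshold $\gamma>0$, so that they can be compared with~\cite[Props.~1 and~2]{Weiss}.

\begin{proposition}[FA upper bound]\label{prop:fa}
For every codebook of width $w$,
\begin{equation}\label{eq:fa}
\boxed{\;\Pb(\rv t>\gamma\mid\Hy_0)\le\Big(1+9(2w-1)\frac{\delta_m}{T}\,\frac{\gamma}{\sigma_2}\Big)\exp\Big(-\frac{\gamma^2}{2\sigma_2^2}\Big).\;}
\end{equation}
\end{proposition}

\begin{proposition}[MD upper bound]\label{prop:md}
Under $\Hy_1$, let $\rv r\triangleq|\rv X_{\rj}|/\sigma_{\rx}$. For every codebook and every $\delta\in\Delta$,
\begin{equation}\label{eq:md}
\boxed{\;\Pb(\rv t\le\gamma\mid\Hy_1)\le\E\Big[Q\Big(\frac{\rho\,\rv r-\gamma/\sigma_{\ry}}{\brho}\Big)\Big].\;}
\end{equation}
Let $r>0$. For the SID, $\Pb(\rv r\le r)=(1-e^{-r^2/2})^M$. For any $M$, $d\le N/8$ and $\zeta\in(0,1)$ with $\mu\triangleq r^2/(2d(1-\zeta)^2)<1$, there is a codebook in $\mathbb{C}^d$ for which
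\begin{equation}\label{eq:code}
\Pb(\rv r\le r)\le e^{-d\zeta^2}+\exp\big(-M(1-\mu)^{d-1}\big).
\end{equation}
\end{proposition}

Put $\gamma_\pm\triangleq(1\pm\zeta)\gamma_0$ for some $\zeta\in(0,1)$. Applying \eqref{eq:chi} to $\widehat\sigma$ shows that the test \eqref{eq:test} satisfies, for every $r>0$,
\begin{align}
\PFA&\le\big(1+9(2w-1)\gamma_-\delta_m/T\big)e^{-\gamma_-^2/2}+e^{-N\zeta^2/2},\label{eq:cfarfa}\\
\PMD&\le Q\big((\rho r-\gamma_+)/\brho\big)+\Pb(\rv r\le r)+e^{-N\zeta^2/2}.\label{eq:cfarmd}
\end{align}

\begin{remark}
Take $N=2^k$ as in~\cite{Weiss}, and the SID with $M=N/8$, which sends $k-3$ bits. The delay term of \eqref{eq:fa} is that of \eqref{eq:weiss} multiplied by $9\sqrt3\,(\gamma/\sigma_2)2^{-k}$. The MD bound of~\cite{Weiss} contains the same $Q$-factor as \eqref{eq:md}, with $\rv r$ replaced by the maximum of $N$ standard normal variables. The SID peak is at least as likely to exceed any level $r\ge3.2$, since there $8Q(r)\le e^{-r^2/2}$ and so $(1-e^{-r^2/2})^{N/8}\le\Phi(r)^N$. The bound of~\cite{Weiss} also has factors for the non-aligned lags. Their product is at least $\Phi(\gamma/\sigma_{\ry})^{2\lfloor\delta_mB\rfloor}$, which is at least $1-\eFA$ if the MID meets the FA level at the matched null.
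\end{remark}

The next bound applies to all schemes. For $b\in\mathbb{R}$ and $\eta\in(0,1)$, define
\begin{equation}\label{eq:psi}
\psi\triangleq Q\Big(\frac{\rho\,Q^{-1}(\eta^22^{-k})-b}{\brho}\Big).
\end{equation}

\begin{proposition}[Converse]\label{prop:conv}
For all $N$, $\delta_m$, $b$ and $\eta$, every $k$-bit scheme whose FA probability at the matched null is at most $\eFA$ satisfies
\begin{equation}\label{eq:conv}
\boxed{\;\PMD\ge\psi\cdot\Big(1-2\eta-\eFA-\sqrt{\frac{\eFA}{W\,Q(b)}}\Big).\;}
\end{equation}
This holds even if the decoder observes $\ry$ on the whole real line.
\end{proposition}

\subsection{The Least Number of Bits and the Optimal Exponents}
The upper and lower bounds meet in our main result.

\begin{theorem}\label{thm:main}
For $\eFA,\eMD\in(0,1/4]$, define
\begin{equation}\label{eq:kappa}
h\triangleq\sqrt{2\ln\frac{W}{\eFA}},\qquad
q\triangleq Q^{-1}\Big(\frac{\eMD}{1-\eFA}\Big),\qquad
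\kappa\triangleq\frac{(h+\brho q)^2}{2\rho^2\ln2}.
\end{equation}
There is a constant $C$, depending only on $\rho$, such that for every $\delta_m\ge0$ and every $N$ with $N\ge C\kappa$,
\begin{equation}\label{eq:main}
\boxed{\;\kappa-C\frac{\sqrt\kappa\ln\kappa}{h}\;\le\;k^*\;\le\;\kappa+C\frac{\sqrt\kappa\ln\kappa}{h}+C\frac{\kappa^{3/2}}{\sqrt N}.\;}
\end{equation}
The lower bound holds for all $N$.
\end{theorem}

Thus $k^*/\kappa\to1$ whenever $\kappa\to\infty$ and $N/\kappa\to\infty$. If moreover $N\ge\kappa^3$ and $\ln(1/\eMD)=O(\ln(W/\eFA))$, then $\sqrt\kappa=O(h)$ and $k^*=\kappa+O(\ln\kappa)$. For example, at fixed error levels, as $W\to\infty$ with $N\ge\kappa^3$,
\begin{equation}
k^*=\frac{\log_2W}{\rho^2}+\frac{\brho\,q\sqrt{2\ln W}}{\rho^2\ln2}+O(\ln\ln W).
\end{equation}
At the other extreme, $\kappa$ has the same value for all $\delta_m<T/2$ as for a known delay. Its leading term is then the one achieved for aligned samples in~\cite{ST}.

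To state the exponents, fix $\rho$ and let $N$, $\delta_m$ and $\eFA\le1/4$ depend on $k\to\infty$, with
\begin{equation}\label{eq:regime}
\frac Nk\to\infty,\qquad \frac1k\log_2\frac1{\eFA}\to E\in[0,\infty),\qquad \frac1k\log_2W\to\lambda\in[0,\infty).
\end{equation}
Define $F(s)\triangleq(\rho-\sqrt s)_+^2/(1-\rho^2)$.

\begin{corollary}[Optimal exponents]\label{cor:exp}
Under \eqref{eq:regime},
\begin{equation}\label{eq:exp}
\lim_{k\to\infty}-\frac1k\log_2\PMD^*=F(E+\lambda).
\end{equation}
If $E+\lambda>\rho^2$, then $\PMD^*=1-\eFA-o(1)$. If $N=2^k$, then the SID with $M=N/8$ attains \eqref{eq:exp}, with a threshold that does not depend on $\sigma_{\rv s}$, $\sigma_1$ or $\sigma_2$.
\end{corollary}

\begin{proposition}[Limit of time-domain extremum encoding]\label{prop:mid}
Assume \eqref{eq:regime}, with $N=2^k$ and $\frac1k\log_2D\to\theta\in[0,\infty)$, so that $\lambda=(\theta-1)_+$. Let the message be $\arg\max_n\rx[n]$. Every decoder whose FA probability at the matched null is at most $\eFA$ satisfies
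\begin{equation}\label{eq:midexp}
\limsup_{k\to\infty}-\frac1k\log_2\PMD\le F(E+\theta).
\end{equation}
If $E+\theta>\rho^2$, then $\PMD\ge1-\eFA-o(1)$.
\end{proposition}

The gap between $F(E+\theta)$ and $F(E+(\theta-1)_+)$ can be the whole exponent. Consider the scaling $\delta_m\approx T/4$ with fixed $\eFA$, which is used in the experiments of~\cite{Weiss}. Here $\theta=1$ and $E=0$. The SID has the exponent $\rho^2/(1-\rho^2)$, whereas the time-domain index is asymptotically no better than guessing, at every signal-to-noise ratio. This does not contradict the good simulated performance of the MID in~\cite{Weiss}. The thresholds there are calibrated at the true $\sigma_2$, so the detector also responds to the rise in received power.\footnote{The simplified exponent displayed in~\cite[Sec.~IV-A]{Weiss} has the amplitude $\sigma_{\rv s}\sqrt{2k\ln2}$. The preceding line of that derivation gives $(\sigma_{\rv s}^2/\sigma_{\rx})\sqrt{2k\ln2}$. With this correction, the exponent there for a fixed threshold and delay spread is $F(0)$ in our units.}

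\begin{remark}[Waveform encoders]\label{rem:wave}
The optimization problem in~\cite{Weiss} allows the encoder to be any functional of the waveform on $(0,T)$. Bandlimited Gaussian paths are almost surely analytic, so in that idealization each sensor can recover its entire path. Theorem~\ref{thm:main} then holds for every $\delta_m$, with $W=1$ and without the last term of \eqref{eq:main}. For the upper bound, apply the theorem with $N$ so large that $W=1$ and $N\ge\max\{C\kappa,\kappa^3\}$. For the lower bound, the proof of Proposition~\ref{prop:conv} applies to a single delay and a single block consisting of all samples, because Lemma~\ref{lem:trunc} below allows $n=\infty$. The two formulations thus have the same exponents whenever $\lambda=0$.
\end{remark}

In the proofs, time is measured in units of $T_{\mathrm s}$, so that $B=1$ and $T=N$.

\subsection{Proof of Proposition~\ref{prop:fa}}
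By scaling, let $\sigma_2=1$. Under $\Hy_0$ the message is independent of $\ry$, so it suffices to treat one template $c=c_j$ and the process $\rv Y=\rv Y_j$. By \eqref{eq:orth}, $\rvv v\triangleq(\operatorname{Re}\rv Y,\operatorname{Im}\rv Y)^{\mathrm T}$ is a smooth stationary Gaussian process whose covariance at each time is the identity.

We first show that $\rv Y$ varies slowly once its carrier is removed. Let $f_c\in(0,1/4)$ be the midpoint of the $w$ consecutive frequencies $f_i$ that support $c$. Put $\tilde c[n]\triangleq c[n]e^{2\pi\imath f_cn}$ for $0\le n<N$, and $\tilde c[n]\triangleq0$ otherwise. The taper vanishes at $n=0$ and $n=N$. Hence, on $0\le n\le N$, the sequence $\tilde c$ is a linear combination of the exponentials $e^{2\pi\imath\nu n/N}$ with $\nu\in\{\pm\frac12,\dots,\pm(w-\frac12)\}$. These are orthogonal on $0\le n<N$. Taking a first difference multiplies each by a number of modulus at most $\pi(2w-1)/N$. Since $\sum_n|\tilde c[n]|^2=2$,
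\begin{equation}\label{eq:diff}
\sum_{n\in\mathbb{Z}}|\tilde c[n+1]-\tilde c[n]|^2\le2\Big(\frac{\pi(2w-1)}{N}\Big)^2 .
\end{equation}
Let $\widetilde C(\xi)\triangleq\sum_n\tilde c[n]e^{2\pi\imath\xi n}$. The spectral representation of $\ry$ gives
\begin{equation}
\E|\rv Y'-2\pi\imath f_c\rv Y|^2=\int_{-1/2-f_c}^{1/2-f_c}(2\pi\xi)^2|\widetilde C(\xi)|^2\dd\xi .
\end{equation}
On this interval $|\xi|\le3/4$, so $2\pi|\xi|\le c_*|1-e^{2\pi\imath\xi}|$ with $c_*=(3\pi/4)/\sin(3\pi/4)<3.34$. The interval has length one, so Parseval's identity and \eqref{eq:diff} yield
\begin{equation}\label{eq:slow}
\E|\rv Y'-2\pi\imath f_c\rv Y|^2\le2\Omega^2,\qquad\Omega\triangleq c_*\pi(2w-1)/N .
\end{equation}

Now consider the envelope $\rv a\triangleq\|\rvv v\|$ at a fixed time. The matrix $\bm A\triangleq\E[\rvv v'\rvv v^{\mathrm T}]$ is antisymmetric, because $\E[\rvv v\rvv v^{\mathrm T}]$ is constant in time. The residual $\rvv e\triangleq\rvv v'-\bm A\rvv v$ is Gaussian and independent of $\rvv v$. Since $\bm A\rvv v$ is the best linear predictor of $\rvv v'$ from $\rvv v$, \eqref{eq:slow} gives $\E\|\rvv e\|^2\le2\Omega^2$. By antisymmetry,
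\begin{equation}
\rv a'=\rvv v^{\mathrm T}\rvv v'/\|\rvv v\|=(\rvv v/\|\rvv v\|)^{\mathrm T}\rvv e .
\end{equation}
The direction $\rvv v/\|\rvv v\|$ is uniform, and it, $\rv a$ and $\rvv e$ are mutually independent. So $\rv a'$ is independent of $\rv a$. Given the direction, $\rv a'$ is a centered normal variable whose variance has mean at most $\Omega^2$. Jensen's inequality gives $\E(\rv a')_+\le\Omega/\sqrt{2\pi}$.

We finish with a crossing argument in the manner of Rice~\cite{Rice}. If $\rv a(-\delta_m)\le\gamma$ and $\sup_\Delta\rv a\ge\gamma+\varepsilon$, then $\int_\Delta(\rv a')_+\mathbf{1}_{\{\gamma<\rv a<\gamma+\varepsilon\}}\dd\tau\ge\varepsilon$. By Markov's inequality, this event has probability at most
\begin{equation}
\frac{2\delta_m\Omega}{\sqrt{2\pi}}\cdot\frac{\Pb(\gamma<\rv a(0)<\gamma+\varepsilon)}{\varepsilon}.
\end{equation}
We have $\Pb(\rv a(0)>\gamma)=e^{-\gamma^2/2}$. Letting $\varepsilon\downarrow0$ and adding the event $\rv a(-\delta_m)>\gamma$ gives
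\begin{equation}
\Pb\Big(\sup_\Delta\rv a>\gamma\Big)\le\Big(1+\frac{2\delta_m\Omega}{\sqrt{2\pi}}\,\gamma\Big)e^{-\gamma^2/2}.
\end{equation}
Since $c_*\sqrt{2\pi}<9$, this proves \eqref{eq:fa}.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:md}}
The search includes the true delay, so $\rv t\ge|\rv Y_{\rj}(\delta)|$. By \eqref{eq:rep} and \eqref{eq:orth},
\begin{equation}
\rv Y_{\rj}(\delta)/\sigma_{\ry}=\rho\,\rv X_{\rj}/\sigma_{\rx}+\brho\,\rv Z,
\end{equation}
where, given $\rx$, the real and imaginary parts of $\rv Z$ are independent and standard normal. Given $\rx$, the component of this complex number in the direction of $\rv X_{\rj}$ has law $\mathcal N(\rho\,\rv r,\brho^2)$. It does not exceed the modulus, and \eqref{eq:md} follows.

By \eqref{eq:orth}, the vector $\rvv g\in\mathbb{C}^d$ with entries $\sum_n\varphi_i[n]\rx[n]/\sigma_{\rx}$ has $2d$ i.i.d.\ standard normal real coordinates, and $\rv r=\max_j|\bm u_j^{\mathrm T}\rvv g|$. For the SID this is the maximum of $M$ independent Rayleigh variables, which has the stated law.

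For \eqref{eq:code}, draw the $\bm u_j$ independently and uniformly from the unit sphere of $\mathbb{C}^d$. Given $\rvv g$, the events $|\bm u_j^{\mathrm T}\rvv g|^2>\mu\|\rvv g\|^2$ are independent, and each has probability $(1-\mu)^{d-1}$. If one of them occurs and $\|\rvv g\|^2\ge2d(1-\zeta)^2$, then $\rv r>r$. By \eqref{eq:chi}, the bound \eqref{eq:code} holds on average over the codebook, and hence for some fixed codebook.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:conv}}\label{subsec:conv}
Call $\rvv x,\rvv y\in\mathbb{R}^n$ \emph{$\rho$-correlated} if their coordinate pairs are i.i.d.\ standard bivariate normal with correlation $\rho$. Borell's inequality (\cite{Borell}; see~\cite{MN} for this two-set form) states that, for $\rho\in(0,1)$ and measurable sets $\mathcal A,\mathcal S$ with $\Pb(\rvv x\in\mathcal A)=Q(t_1)$ and $\Pb(\rvv y\in\mathcal S)=Q(t_2)$,
\begin{equation}\label{eq:borell}
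\Pb(\rvv x\in\mathcal A,\ \rvv y\in\mathcal S)\le\Pb(\rx_1>t_1,\ \ry_1>t_2).
\end{equation}
It extends to $n=\infty$ by approximating both sets with cylinder sets. We use it to find a \emph{bounded} minorant of the likelihood ratio created by a message.

\begin{lemma}\label{lem:trunc}
Let $\rvv x,\rvv y$ be $\rho$-correlated, of dimension $n\le\infty$. Let $p\triangleq\Pb(\rvv x\in\mathcal A)\ge\eta2^{-k}$ and $\psi_0\triangleq(1-\eta)\psi$. There is a function $V$ such that
\begin{equation}
0\le V\le\frac1{Q(b)},\qquad\E V(\rvv y)=1,\qquad\Pb(\rvv x\in\mathcal A\mid\rvv y)\ge p\,\psi_0V(\rvv y).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $g(\rvv y)\triangleq\Pb(\rvv x\in\mathcal A\mid\rvv y)/p$, $s\triangleq\psi_0/Q(b)$, $\mathcal S\triangleq\{g>s\}$, and
\begin{equation}
m\triangleq\E\min\{g(\rvv y),s\}=\Pb(\rvv y\notin\mathcal S\mid\rvv x\in\mathcal A)+s\,\Pb(\rvv y\in\mathcal S).
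\end{equation}
If $\Pb(\rvv y\in\mathcal S)\ge Q(b)$, the second term is at least $\psi_0$. Otherwise, by \eqref{eq:borell}, the first term is at least
\begin{equation}
\Pb\big(\ry_1\le b\mid\rx_1>Q^{-1}(p)\big)=\int_0^1Q\Big(\frac{\rho\,Q^{-1}(tp)-b}{\brho}\Big)\dd t\ge(1-\eta)\psi,
\end{equation}
because the integrand is at least $\psi$ for $t\ge\eta$. In both cases $m\ge\psi_0$, and $V\triangleq\min\{g,s\}/m$ has the three properties.
\end{IEEEproof}

Boundedness lets us average over delays. Let $\rv V_0,\dots,\rv V_{K-1}$ be independent copies of $V(\rvv y)$, and let $\overline{\rv V}$ be their average. Then $\E\overline{\rv V}=1$ and $\operatorname{Var}\overline{\rv V}\le1/(KQ(b))$. Any random variable $\Pi\in[0,1]$ with mean $\alpha$ has variance at most $\alpha$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:second}
\E\big[(1-\Pi)\overline{\rv V}\big]=1-\alpha-\operatorname{Cov}(\Pi,\overline{\rv V})\ge G_K(\alpha)\triangleq1-\alpha-\sqrt{\frac{\alpha}{KQ(b)}} .
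\end{equation}
The function $G_K$ is convex, decreasing and at most one.

We turn to the scheme. Divide the observations by $\sigma_{\rx}$ and $\sigma_{\ry}$. Both are then standard processes, under $\Hy_1$ and under the matched null alike. The path of $\ry$ is determined by the i.i.d.\ sequence $\tilde\ry[n]\triangleq\ry(n-\delta_m)$, $n\in\mathbb{Z}$. Consider the $W$ delays $\delta^{(\ell)}\triangleq-\delta_m+\ell N\in\Delta$, $0\le\ell<W$, and the disjoint blocks $\rvv y_\ell\triangleq(\tilde\ry[\ell N+n])_{0\le n<N}$. By \eqref{eq:rep}, under the delay $\delta^{(\ell)}$ the encoder's vector $\rvv x$ and the block $\rvv y_\ell$ are $\rho$-correlated, and all other samples of $\tilde\ry$ are independent of this pair.

Suppose first that the encoder is deterministic. Let $\mathcal A_j$ be the set on which it sends $j$, and let $p_j\triangleq\Pb(\rvv x\in\mathcal A_j)$. Let $\Pi_j(\ry)$ be the probability of declaring $\Hy_1$ on receiving $j$, and let $\alpha_j\triangleq\E\Pi_j(\ry)$. The FA probability at the matched null is $\alpha\triangleq\sum_jp_j\alpha_j$. The MD probability at the delay $\delta^{(\ell)}$ is
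\begin{equation}
\sum_j\E\big[(1-\Pi_j(\ry))\,\Pb(\rvv x\in\mathcal A_j\mid\rvv y_\ell)\big],
\end{equation}
and the law of $\ry$ in this expectation does not depend on $\ell$.

The messages outside $\mathcal J\triangleq\{j:p_j\ge\eta2^{-k}\}$ have total probability at most $\eta$. Drop them, apply Lemma~\ref{lem:trunc} to each of the others, and average over $\ell$. The blocks are independent, so \eqref{eq:second} and Jensen's inequality give
\begin{equation}
\frac1W\sum_{\ell}\Pb\big(\text{MD at }\delta^{(\ell)}\big)\ge\psi_0\sum_{j\in\mathcal J}p_jG_W(\alpha_j)\ge\psi_0\big(G_W(\alpha)-\eta\big).
\end{equation}
For a randomized scheme, condition on the encoder's and the shared randomness, and use Jensen's inequality once more. In all cases $\PMD\ge(1-\eta)\psi\,(G_W(\eFA)-\eta)$. Since $(1-\eta)z\ge z-\eta$ for $z\le1$, this implies \eqref{eq:conv}.\hfill$\blacksquare$

Theorem~\ref{thm:main} follows from Propositions~\ref{prop:fa}--\ref{prop:conv} by a choice of parameters, which is carried out in Appendix~\ref{app:thm}. Corollary~\ref{cor:exp} is derived in Appendix~\ref{app:cor}.

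\subsection{Proof of Proposition~\ref{prop:mid}}
If $E+\theta=0$, then \eqref{eq:midexp} follows from Corollary~\ref{cor:exp}. Otherwise fix $s\in(0,E+\theta)$, $\eta\in(0,1)$ and an integer $I\ge1$, and put $b=\sqrt{2sk\ln2}$. By \eqref{eq:tail},
\begin{equation}\label{eq:limits}
G_D(\eFA)=1-\eFA-o(1),\qquad\psi=2^{-kF(s)+o(k)},\qquad\text{and }\ \psi\to1\ \text{ if }s>\rho^2 .
\end{equation}

Normalize as in Section~\ref{subsec:conv}, but now use the $D$ delays $-\delta_m+\ell$, $0\le\ell<D$. Write $\Pb_\ell$ for the law under the $\ell$th delay. Under $\Pb_\ell$ the samples $\rx[n]$ are conditionally independent given $\ry$, and the conditional law of $\rx[n]$ depends only on $\tilde\ry[n+\ell]$.

For $1\le i\le I$ and large $k$, let $r_i\triangleq Q^{-1}(i\eta/N)$, with $r_0=\infty$. The interval $\mathcal I_i\triangleq(r_i,r_{i-1})$ has normal probability $\eta/N$. Let $V_i$ be the function that Lemma~\ref{lem:trunc} gives for this interval, with $n=1$. The events
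\begin{equation}
\mathcal E_{ij}\triangleq\Big\{\rx[j]\in\mathcal I_i,\ \max_{n\ne j}\rx[n]\le r_i\Big\},\qquad 1\le i\le I,\ 0\le j<N,
\end{equation}
are disjoint, and on $\mathcal E_{ij}$ the message is $j$. By conditional independence,
\begin{equation}\label{eq:Eij}
\Pb_\ell(\mathcal E_{ij}\mid\ry)\ge\frac\eta N\,\psi_0\,V_i(\tilde\ry[j+\ell])\,\rv H_{ij\ell},\qquad
\rv H_{ij\ell}\triangleq\Pb_\ell\Big(\max_{n\ne j}\rx[n]\le r_i\Bigm|\ry\Big).
\end{equation}
The variable $\rv H_{ij\ell}$ is independent of $\tilde\ry[j+\ell]$, and its law does not depend on $j$ or $\ell$.

We next show that $\rv H_{ij\ell}$ is nearly constant, which reflects the asymptotic independence of Gaussian maxima~\cite{Sibuya}. Its first two moments are
\begin{equation}
(1-i\eta/N)^{N-1}\qquad\text{and}\qquad(1-2i\eta/N+p')^{N-1},
\end{equation}
where $p'$ is the probability that two standard normal variables with correlation $\rho^2$ both exceed $r_i$. Their sum then exceeds $2r_i$, and $r_i^2\sim2\ln N$. So $p'\le Q\big(r_i\sqrt{2/(1+\rho^2)}\big)=o(1/N)$, and $\E|\rv H_{ij\ell}-e^{-i\eta}|\to0$. By independence and $\E V_i=1$, uniformly in $j$ and $\ell$,
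\begin{equation}
\E\big[(1-\Pi_j)V_i(\tilde\ry[j+\ell])\rv H_{ij\ell}\big]\ge e^{-i\eta}\,\E\big[(1-\Pi_j)V_i(\tilde\ry[j+\ell])\big]-o(1).
\end{equation}

Multiply \eqref{eq:Eij} by $1-\Pi_j$, take expectations, sum over $i$ and $j$, and average over $\ell$. The $D$ samples $\tilde\ry[j+\ell]$ are independent, so \eqref{eq:second} applies with $K=D$. The message is uniform under the null, so $\frac1N\sum_j\alpha_j\le\eFA$. Jensen's inequality and \eqref{eq:limits} now give
\begin{equation}
\PMD\ge(1-\eta)\,\psi\,\big(1-\eFA-o(1)\big)\sum_{i=1}^I\eta e^{-i\eta}.
\end{equation}
The exponent is therefore at most $F(s)$, and letting $s\uparrow E+\theta$ proves \eqref{eq:midexp}. If $E+\theta>\rho^2$, choose $s>\rho^2$ and let $k\to\infty$, then $I\to\infty$, then $\eta\downarrow0$. The sum tends to one, which proves the last claim.\hfill$\blacksquare$

\section{Concluding Remarks}\label{sec:conclusion}
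For flat bandlimited Gaussian signals in noise of unknown level, and with many more samples than bits, an unknown delay has the same effect on the required message length as dividing the FA level by $W$, up to the remainder in Theorem~\ref{thm:main}. When $N=2^k$, the index of one spectral peak attains the optimal exponents.

Several questions remain. We have not determined the exponents when $N$ is proportional to $k$, or the logarithmic term of $k^*$. The codebooks for short windows come from an existence argument, and efficiently searchable ones would be useful. Our separation from the MID is asymptotic. We report no simulations, and we do not claim that the SID is better at every finite $k$. Interactive protocols, colored spectra and multipath channels are also outside the present analysis.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}
Write $\alpha=\eFA$ and $a\triangleq(h+\brho q)/\rho$, so that $a^2=2\kappa\ln2$. Then $q>0$, $a\ge h>1.66$ and $\kappa\ge2$. Implied constants depend only on $\rho$. In particular, $q=O(a)$, and $\ln a$ and $\ln\kappa$ are of the same order.

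\emph{Lower bound.} Take a $k$-bit scheme that meets both error levels. We use $Q^{-1}(p)\le\sqrt{2\ln(1/p)}$.

Suppose that $h\ge32$. Choose $\eta=1/h$ and $b=\sqrt{h^2-8\ln h}\ge h-8(\ln h)/h$. By \eqref{eq:tail},
\begin{equation}
Q(b)\ge\frac{h^4}{\sqrt{2\pi}(1+h)}\cdot\frac\alpha W\ge\frac{h^2\alpha}{W}.
\end{equation}
The parenthesis in \eqref{eq:conv} is thus at least $1-\alpha-3/h\ge(1-\alpha)(1-4/h)\ge(1-\alpha)e^{-8/h}$. Using \eqref{eq:hazard}, we get $\psi\le e^{8/h}Q(q)\le Q(q-32/h)$. By \eqref{eq:psi},
\begin{equation}
\rho\sqrt{2k\ln2+4\ln h}\ge b+\brho(q-32/h)\ge\rho a-(8\ln h+32)/h .
\end{equation}
Squaring and using $h\le a$ gives $k\ge\kappa-O(a(\ln a)/h)$.

Suppose that $h<32$. If $q<10$, then $\kappa=O(1)$ and the bound is trivial. If $q\ge10$, choose $\eta=1/20$ and $b=-1$. Since $Q(-1)>0.84$ and $\alpha\le1/4$, the parenthesis in \eqref{eq:conv} exceeds $1/10$. So $\psi\le10Q(q)\le Q(q-10)$ by \eqref{eq:hazard}, and $\rho\sqrt{2k\ln2+2\ln400}\ge\rho a-43$. Hence $k\ge\kappa-O(a)$, which suffices because $h$ is bounded.

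\emph{Upper bound.} For a constant $C_1\ge1$ to be fixed below, put
\begin{align}
d&=\min\{\lfloor N/8\rfloor,\lceil C_1a^6\rceil\}, &
\epsilon_0&=\frac{\alpha\,Q(q)}{12a}, &
L&=\ln\frac1{\epsilon_0}, &
\zeta&=\sqrt{L/d},\\
\omega&=\frac2h\ln(20da^2), &
\gamma_0&=\frac{h+\omega}{1-\zeta}, &
r&=\frac{\gamma_++\brho(q+8/a)}{\rho}, &
\mu&=\frac{r^2}{2d(1-\zeta)^2}.
\end{align}
If $C$ is large enough in terms of $C_1$, then $N\ge C\kappa$ implies $d\ge C_1a^2$. By \eqref{eq:tail}, $L=O(a^2)$, so $\zeta=O(a/\sqrt d)$. When $\zeta\le1/2$, we also have $r=O(a+\ln d)$ and $\mu=O((a^2+\ln^2d)/d)$. These implied constants do not depend on $C_1$, so we can fix $C_1=C_1(\rho)$ such that $\zeta\le1/2$ and $\mu\le1/2$. Let $M=2^k$ with
\begin{equation}\label{eq:kchoice}
k=\Big\lceil\frac{d\mu(1+\mu)+\ln L}{\ln2}\Big\rceil,
\end{equation}
and use the test \eqref{eq:test} with the codebook from \eqref{eq:code}, which has width $d$.

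We first bound the FA probability. Since $2\delta_m/T<W$, the prefactor in \eqref{eq:cfarfa} is at most $10dW\gamma_-$. Since $h^2\ge2$, we have $\gamma_-=h+\omega\le he^{\omega/h}\le ae^{h\omega/2}$. Also $e^{-\gamma_-^2/2}\le(\alpha/W)e^{-h\omega}$ and $e^{-N\zeta^2/2}\le e^{-d\zeta^2}=\epsilon_0$. The FA probability is therefore at most
\begin{equation}
10da\,\alpha\,e^{-h\omega/2}+\epsilon_0=\frac{\alpha}{2a}+\epsilon_0\le\frac\alpha a .
\end{equation}

Next, $-\ln(1-\mu)\le\mu(1+\mu)$ for $\mu\le1/2$, so \eqref{eq:kchoice} gives $M(1-\mu)^{d-1}\ge L$. Hence $\Pb(\rv r\le r)\le2\epsilon_0$. By \eqref{eq:cfarmd} and \eqref{eq:hazard}, the MD probability is at most
\begin{equation}
Q(q+8/a)+3\epsilon_0\le\Big(e^{-2/a}+\frac1{4a}\Big)Q(q)\le e^{-1/a}Q(q),
\end{equation}
where the last step uses $e^{-2/a}>1/4$.

Now let the decoder declare $\Hy_1$ outright with probability $\alpha(1-1/a)$, and run the test otherwise. Then $\PFA\le\alpha$ and
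\begin{equation}
\PMD\le\Big(1-\alpha+\frac\alpha a\Big)e^{-1/a}Q(q)\le(1-\alpha)Q(q)=\eMD .
\end{equation}

It remains to evaluate \eqref{eq:kchoice}. Since $d=O(a^6)$, we have $\omega=O((\ln a)/h)$. So $r=O(a)$ and $r=a+O\big((\ln a)/h+a^2/\sqrt d\big)$. Consequently,
\begin{equation}
d\mu(1+\mu)=\frac{r^2}{2}\Big(1+O\Big(\frac a{\sqrt d}\Big)\Big)=\frac{a^2}2+O\Big(\frac{a\ln a}{h}+\frac{a^3}{\sqrt d}\Big).
\end{equation}
Finally, $a^3/\sqrt d=O(1+a^3/\sqrt N)$ and $\ln L=O(\ln a)$. This gives the upper bound in \eqref{eq:main}.\hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:exp}}\label{app:cor}
Fix $E'>0$ and apply Theorem~\ref{thm:main} with $\eMD=2^{-E'k}$. By \eqref{eq:tail} and \eqref{eq:regime}, $\kappa$ is of order $k$, the condition $N\ge C\kappa$ holds for large $k$, and the remainders in \eqref{eq:main} are $o(k)$. Hence
\begin{equation}
\frac{k^*}{k}\to\frac{\big(\sqrt{E+\lambda}+\brho\sqrt{E'}\big)^2}{\rho^2}.
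\end{equation}
The limit is below one if $E'<F(E+\lambda)$ and above one if $E'>F(E+\lambda)$. This proves \eqref{eq:exp}.

If $E+\lambda>\rho^2$, choose $s\in(\rho^2,E+\lambda)$ and put $b=\sqrt{2sk\ln2}$ in \eqref{eq:conv}. For each fixed $\eta$ we have $\psi\to1$ and $\eFA/(WQ(b))\to0$. Thus $\PMD^*\ge1-2\eta-\eFA-o(1)$ for every $\eta$. Guessing attains $1-\eFA$.

For the SID with $N=2^k$ and $M=N/8$, take $\zeta=1/k$, $\gamma_-=h+k^{1/4}$ and $r=\sqrt{2\ln(M/k^2)}$. The resulting threshold depends only on $k$, $W$ and $\eFA$. The terms $e^{-N\zeta^2/2}$ and $\Pb(\rv r\le r)\le e^{-k^2}$ decay faster than any exponential in $k$. The first term of \eqref{eq:cfarfa} is at most $10\gamma_-e^{-\sqrt k/2}\eFA=o(\eFA)$, so the FA constraint holds for large $k$. Finally,
\begin{equation}
\frac{\rho r-\gamma_+}{\sqrt{2k\ln2}}\to\rho-\sqrt{E+\lambda},
\end{equation}
and \eqref{eq:cfarmd} with \eqref{eq:tail} gives $\PMD\le2^{-kF(E+\lambda)+o(k)}$.\hfill$\blacksquare$

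\end{document}
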